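# Learning Probabilistic Automata via Queries and Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tzeng (1992) proved that a probabilistic automaton can be learned in polynomial time, up to state-distribution equivalence, from state-distribution queries. His proof calls a polynomial-time algorithm for linear programming. We show that this call contains the difficulty of the theorem, and we give a short proof that does without it. Our learner repeatedly solves a weighted least-squares problem. A single inequality shows that it reaches an exact answer in polynomial time.

**Keywords.** Query learning, probabilistic automaton, state distribution, least squares.

## 1. Introduction

In the query model of learning (Angluin, 1988), a learner must identify an unknown object exactly by putting questions to an oracle. Here the object is a probabilistic automaton (PA). The oracle, called SD, reports the distribution of the state of the automaton after it has read a string of the learner's choice. The main theorem of Tzeng (1992, Theorem 2.13) says that polynomial time suffices to construct a PA with the same state distribution as the target on every string.

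Tzeng's learner first finds strings whose distributions span all the others, by a linear-algebraic method that goes back to Schützenberger (1961). This yields linear equations for the transition matrices. It then needs a *nonnegative* solution of these equations, and for this it invokes Khachiyan (1979) or Karmarkar (1984). The first step can be justified in a few lines. The second is the substance of the theorem: we show in Section 2.2 that any learner with the stated guarantee can solve arbitrary linear feasibility problems. To cite linear programming is therefore to cite an equivalent statement.

We keep Tzeng's queries and replace the second step. Each unknown probability $y_i$ receives a weight $w_i$. The learner finds the solution of the equations for which the products $w_iy_i$ are closest to 1 in the least-squares sense. If that solution is nonnegative, it stops. Otherwise it corrects the weights by the residuals and tries again. An unknown whose weight grows too large is set to zero. The only algorithmic fact that we quote is that Gaussian elimination takes polynomial time.

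The proofs to compare with are those obtained by joining Tzeng's argument to an elementary treatment of linear programming. The interior-point exposition of Mehlhorn and Saxena (2016) builds an auxiliary program to obtain a starting point, maintains three primal-dual invariants, and extracts an exact solution using strict complementarity. The projection methods of Chubanov (2015), Végh and Zambelli (2014), Peña and Soheili (2017), and Dadush, et al. (2020) alternate an inner procedure with a rescaling step, and each needs its own analysis. Our proof has no auxiliary program, duality theorem, inner iteration, or final extraction step. One inequality, (2) below, bounds the number of rounds, justifies setting unknowns to zero, and absorbs the rounding errors.

The ingredients have earlier sources. Projection in rescaled coordinates, analyzed by a logarithmic potential, is due to Karmarkar (1984), and de Ghellinck and Vial (1986) applied it directly to feasibility. Our weight update is a damped Newton step for the usual dual logarithmic barrier. Discarding a variable once it is too small to be positive in a basic solution is the device of Chubanov and of Végh and Zambelli, and the latter also round their scaling vector up to a grid. Chan-Hon-Tong (2022) controls the size of numbers by staying in the damped phase of Newton's method. Our contribution is the combination of these ideas into one loop with one invariant. We claim no gain in speed.

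## 2. Learning probabilistic automata

### 2.1. Definitions

We call a row vector *stochastic* when it is nonnegative with sum 1, and a matrix stochastic when each of its rows is. The empty string is $\lambda$. All probabilities are rational numbers, written as fractions in binary.

**Definition 2.1** *A PA is a tuple $U=(Q,\Sigma,M,\rho,F)$ consisting of a set $Q$ of $n$ states, an alphabet $\Sigma$ of $k$ symbols, a stochastic $n\times n$ matrix $M(\sigma)$ for each $\sigma\in\Sigma$, a stochastic initial vector $\rho$, and a set $F\subseteq Q$ of final states. The* state distribution *of a string $x=\sigma_1\cdots\sigma_\ell$ is*
$$P_U(x)=\rho M(\sigma_1)\cdots M(\sigma_\ell).$$
*Two PAs are* state-distribution equivalent *if these vectors agree for all $x$. They are* equivalent *if, for all $x$, they give the same total probability to their final states.*

For a target $U^*=(Q,\Sigma,M^*,\rho,F)$, the oracle answers the query $x$ with $\mathsf{SD}(x)=P_{U^*}(x)$. As in Tzeng (1992), the learner knows $Q$, $\Sigma$ and $F$.

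**Definition 2.2** *A learner is* polynomial *if, at every moment of its run, the time it has used is bounded by a fixed polynomial in $n+k$ and the length $m$ of the longest answer received so far.*

This is the time bound of Tzeng's Definition 2.6.$^1$ He charges unit time for an arithmetic operation. We count bit operations, so our bound holds under either convention.

We use the following standard fact (Edmonds, 1967). Gaussian elimination decides whether a rational system of linear equations is solvable, and finds a solution if so, in time polynomial in the binary length of the system.

### 2.2. Learnability and linear programming

The next result explains why we do not quote linear programming. It is not used in the proof of the main theorem.

**Theorem 2.3** *Suppose that a polynomial learner using* SD *always returns a PA that is state-distribution equivalent to its target. Then one run of the learner, with polynomial additional work, finds a nonnegative solution of any integer system $Ay=b$ that has one.*

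**Proof:** Let there be $N$ unknowns, and let $a\ge1$ bound the absolute values of the entries of $A$ and $b$. By Cramer's rule, a nonnegative solution of minimal support has sum at most $D=N(Na)^N$ (compare Lemma 2.7). After adding a slack unknown and dividing the unknowns by $D$, we may assume that one equation is $\sum_jy_j=1$. Add multiples of it to the other equations until all coefficients are positive, and divide each equation by the sum of its coefficients. Now $A$ is a stochastic matrix, say with $h$ rows, and there is a solution $y^*$ with entries in $[0,1]$.

Define a PA over $\{0,1\}$ with states $s_1,\ldots,s_h$, a state $u_j$ for each unknown, and two more states $f$ and $g$. It starts in $s_1$, and $F=\{f\}$. On symbol 0 it moves from $s_i$ to $s_{i+1}$ if $i<h$. On symbol 1 it moves from $s_i$ to $u_j$ with probability $A_{ij}$, and from $u_j$ to $f$ with probability $y^*_j$. All remaining probability goes to $g$.

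Write $e_q$ for the unit vector of state $q$. For $1\le i\le h$,
$$\mathsf{SD}(0^{i-1})=e_{s_i},\qquad \mathsf{SD}(0^{i-1}1)=\sum_jA_{ij}e_{u_j},\qquad \mathsf{SD}(0^{i-1}11)=b_ie_f+(1-b_i)e_g,$$
and every other query has the answer $e_g$. Hence we can simulate the oracle from $A$ and $b$ alone. If the learner returns the matrices $M$, then $\mathsf{SD}(0^{i-1}1)M(1)=\mathsf{SD}(0^{i-1}11)$. Coordinate $f$ of these identities shows that the nonnegative numbers $y_j=M(1)[u_j,f]$ satisfy $Ay=b$. □

### 2.3. Learning with the SD oracle

**Theorem 2.4** ***(Tzeng, 1992)*** *There is a deterministic polynomial learner that, given the* SD *oracle of any PA, returns a PA that is state-distribution equivalent to it.*

Since the learner keeps the set $F$, its output is also equivalent to the target.

**Corollary 2.5** *PAs can be learned up to equivalence in polynomial time from* SD *queries.*

#### 2.3.1. Overview

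The queries produce a system $Ay=b$, and every nonnegative solution of it is a correct hypothesis (Lemma 2.6). For the analysis we fix one such solution $z$ whose positive entries are not too small (Lemma 2.7). The learner does not know $z$.

Each unsuccessful round raises $\sum_i(\ln w_i-w_iz_i)$ by at least $1/8$ (Lemma 2.8). A linear function outgrows a logarithm, so $w_i$ can become very large only if $z_i=0$. It is then safe to set $y_i=0$ and stop changing $w_i$. The weights therefore stay bounded, and so does the number of rounds.

#### 2.3.2. The algorithm

The learner is shown in Table 1. It asks each query once and stores the answer. For a set $S$ of strings, it considers the equations
$$\mathsf{SD}(x)M(\sigma)=\mathsf{SD}(x\sigma),\qquad \sum_{q'\in Q}M(\sigma)[q,q']=1\qquad(x\in S,\ \sigma\in\Sigma,\ q\in Q).\tag{1}$$
The unknowns are the $N=kn^2$ entries of the matrices $M(\sigma)$, which we list as a column vector $y$.

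*Table 1.* The least-squares learner.

---

1. $S\leftarrow\{\lambda\}$;
2. **while** some $x\in S$ and $\sigma\in\Sigma$ have $\mathsf{SD}(x\sigma)\notin \operatorname{span}\{\mathsf{SD}(s):s\in S\}$ **do** add $x\sigma$ to $S$;
3. Clear denominators in (1) to obtain an integer system $Ay=b$;
4. $a\leftarrow\max_{i,j}|A_{ij}|$; $\ \Delta\leftarrow(Na)^N$; $\ B\leftarrow(2N\Delta)^2$; $\ w\leftarrow(1,\ldots,1)$;
5. $J\leftarrow\{i:w_i\le B\}$;
6. Find the $y$ that minimizes $R=\sum_{i\in J}(1-w_iy_i)^2$ subject to $Ay=b$ and $y_i=0$ for $i\notin J$;
7. **if** $y\ge0$ **then return** $(Q,\Sigma,M,\mathsf{SD}(\lambda),F)$, where $M$ has the entries $y$;
8. **for** $i\in J$ **do** $w_i\leftarrow w_i\left(1+\dfrac{1-w_iy_i}{2R}\right)$, rounded up to a multiple of $\dfrac1{8N}$;
9. **go to** line 5.

---

In line 8, $R$ is the minimum value found in line 6.

#### 2.3.3. Correctness

Each addition to $S$ raises the dimension of the span, so line 2 ends with $|S|\le n$. The first lemma is a condensed form of Tzeng's argument.

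**Lemma 2.6** *Every nonnegative solution of (1), with initial vector $\mathsf{SD}(\lambda)$, defines a PA $U$ that is state-distribution equivalent to $U^*$.*

**Proof:** The matrices $M(\sigma)$ are stochastic by (1). Let $V=\operatorname{span}\{\mathsf{SD}(x):x\in S\}$. By (1) and the stopping condition of line 2,
$$vM(\sigma)=vM^*(\sigma)\in V$$
holds for $v=\mathsf{SD}(x)$ with $x\in S$, and hence for all $v\in V$. Since $\rho=\mathsf{SD}(\lambda)\in V$, induction on the length of $x$ gives $P_U(x)=P_{U^*}(x)\in V$ for every string $x$. □

The second lemma is the familiar bound on a basic solution.

**Lemma 2.7** *The system $Ay=b$ has a solution $z$ with every entry in $\{0\}\cup[1/\Delta,1]$.*

**Proof:** The target supplies a nonnegative solution. Let $z$ be one of minimal support. Its entries are at most 1, by the row sums in (1). The columns of $A$ indexed by the support are linearly independent, since otherwise we could move $z$ along a dependence until a first positive entry vanished. Choose a nonsingular square submatrix using all these columns. By Cramer's rule, each positive $z_i$ is an integer divided by its determinant, whose absolute value is at most $N!\,a^N\le\Delta$. □

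Put $C=N+N\ln(2B)$. From $\ln B\le 2(\sqrt B-1)$ and $\ln2<1$ we get
$$C<2N\sqrt B=B/\Delta.$$

**Lemma 2.8** *Whenever line 5 is reached after $t$ executions of line 8, we have $0<w_i\le2B$ for all $i$, and*
$$\frac t8+\sum_{i=1}^Nw_iz_i\ \le\ N+\sum_{i=1}^N\ln w_i.\tag{2}$$
*Moreover, line 6 is always well defined, and the learner returns after at most $8C$ executions of line 8.*

**Proof:** We use induction on $t$.

*Base.* For $t=0$ all weights are 1, and (2) says that $\sum_iz_i\le N$.

*Step.* Assume the bounds on the weights and (2) for $t$. The right side of (2) is at most $C$. Therefore $t\le8C$, and $w_iz_i<B/\Delta$ for every $i$. If $i\notin J$, then $w_i>B$, so $z_i<1/\Delta$, and thus $z_i=0$.

Hence $z$ satisfies the constraints of line 6. In the coordinates $w_iy_i$, $i\in J$, that line asks for the point of a nonempty affine space nearest to $(1,\ldots,1)$. So $y$ exists and is unique.

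Suppose that the learner does not return in line 7. For $i\in J$ put
$$r_i=1-w_iy_i,\qquad \varepsilon_i=\frac{r_i}{2R}.$$
All sums below are over $J$. Some $y_i$ with $i\in J$ is negative, so $r_i>1$ for that index, and $R=\sum r_i^2>1$. Consequently
$$\sum\varepsilon_i^2=\frac1{4R}<\frac14.$$
In particular $|\varepsilon_i|<1/2$. Line 8 multiplies $w_i$ by $1+\varepsilon_i$ and rounds up, so each changed weight is positive and at most $3B/2+1/(8N)\le2B$.

Every point $y+\theta(z-y)$ satisfies the constraints of line 6, and the objective is least at $\theta=0$. Differentiating gives $\sum r_iw_i(z_i-y_i)=0$. Hence
$$\sum\varepsilon_iw_iz_i=\sum\varepsilon_iw_iy_i=\sum\varepsilon_i(1-r_i)=\sum\varepsilon_i-\frac12.$$
This is the change in the left side of (2) caused by multiplying the weights. Rounding adds at most $\sum z_i/(8N)\le1/8$, and passing from $t$ to $t+1$ adds $1/8$. So the change in the left side is at most
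$$\sum\varepsilon_i-\frac14.$$

On the right side, rounding up can only increase the logarithms. Since $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2$ for $|\varepsilon|\le1/2$ (Note 2), the change in the right side is at least
$$\sum\ln(1+\varepsilon_i)\ \ge\ \sum\varepsilon_i-\sum\varepsilon_i^2\ \ge\ \sum\varepsilon_i-\frac14.$$
Thus (2) holds for $t+1$. □

The learner therefore stops with an exact nonnegative solution of (1). By Lemma 2.6 its output is correct.

#### 2.3.4. Complexity

Lines 1–3 ask at most $kn+1$ queries, each of length at most $n$. They make polynomially many span tests, each by Gaussian elimination on answers already received. The time bound of Definition 2.2 therefore holds throughout this phase, and no later line asks a query.

An equation in (1) involves at most $n+1$ nonzero numbers. Each lies in $[0,1]$ and has denominator at most $2^m$. Multiplying the equation by the product of these denominators gives $1\le a\le2^{(n+1)m}$. Hence
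$$\log B=O\bigl(N(nm+\log N)\bigr),$$
and the number of rounds, at most $8C+1=O(N\log B)$, is polynomial.

At line 5 each weight has the form $j/(8N)$ for an integer $1\le j\le16NB$, so it has polynomial length. Line 6 is carried out by solving, for $y$ and a vector $\mu$, the normal equations
$$Ay=b,\qquad y_i=0\quad(i\notin J),\qquad w_i(1-w_iy_i)=(A^T\mu)_i\quad(i\in J).$$
They say that $y$ satisfies the constraints and that the gradient of the objective is orthogonal to every direction preserving them. They are thus solvable, and the $y$-part of any solution is the minimizer.

These equations are formed afresh from $A$, $b$ and $w$ in every round, so the lengths of the numbers do not accumulate. Each round consists of one Gaussian elimination and $O(N)$ further operations on numbers of polynomial length. This completes the proof of Theorem 2.4. □

#### 2.3.5. Remark

Tzeng also considers automata in which the probabilities leaving a state sum to 1 over all symbols together. For these, replace the row sums in (1) by $\sum_\sigma\sum_{q'}M(\sigma)[q,q']=1$. Nonnegative solutions still lie in $[0,1]^N$, and the proof goes through as before.

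## 3. Conclusion

Learning a PA up to state-distribution equivalence is as hard as finding a nonnegative solution of a linear system, so a complete proof of Tzeng's theorem has to solve that problem. We did so with one least-squares loop. Its analysis uses Cramer's rule, the orthogonality of a least-squares residual, and a quadratic lower bound on the logarithm. The result holds for every finite alphabet, allows zero transition probabilities, and counts time in bit operations.

## Notes

1. Lengths are measured in bits. Section 2.3.4 of Tzeng (1992) describes the running time as polynomial in $n$, but the algorithms cited there depend on $m$ as well, as his definition permits. By the reduction in Theorem 2.3, an operation count independent of $m$ would give such a count for linear feasibility. That is the separate question of strongly polynomial linear programming; see Li, et al. (2026) for its recently announced solution. We neither use nor reprove that result.
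2. The function $\ln(1+\varepsilon)-\varepsilon+\varepsilon^2$ vanishes at 0. Its derivative $\varepsilon(1+2\varepsilon)/(1+\varepsilon)$ has the sign of $\varepsilon$ for $\varepsilon>-1/2$.

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2,* 319–342.

Chan-Hon-Tong, A. (2022). Solving linear programming while tackling number representation issues. *Proceedings of the International Conference on Operations Research and Enterprise Systems.* SciTePress.

Chubanov, S. (2015). A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming, 153,* 687–713.

Dadush, D., Végh, L.A., & Zambelli, G. (2020). Rescaling algorithms for conic feasibility. *Mathematics of Operations Research, 45,* 732–754. arXiv:1611.06427.

de Ghellinck, G., & Vial, J.-P. (1986). A polynomial Newton method for linear programming. *Algorithmica, 1,* 425–453.

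Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards, 71B,* 241–245.

Karmarkar, N. (1984). A new polynomial-time algorithm for linear programming. *Combinatorica, 4,* 373–395.

Khachiyan, L.G. (1979). A polynomial algorithm in linear programming. *Soviet Mathematics Doklady, 20,* 191–194.

Li, Y., Tang, J., & Fang, C. (2026). Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.

Mehlhorn, K., & Saxena, S. (2016). A still simpler way of introducing interior-point method for linear programming. *Computer Science Review, 22,* 1–11. arXiv:1510.03339.

Peña, J., & Soheili, N. (2017). Solving conic systems via projection and rescaling. *Mathematical Programming, 166,* 87–111. arXiv:1512.06154.

Schützenberger, M.P. (1961). On the definition of a family of automata. *Information and Control, 4,* 245–270.

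Tzeng, W.-G. (1992). Learning probabilistic automata and Markov chains via queries. *Machine Learning, 8,* 151–166.

Végh, L.A., & Zambelli, G. (2014). A polynomial projection-type algorithm for linear programming. *Operations Research Letters, 42,* 91–96. arXiv:1307.4334.
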